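\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}

\begin{document}
\title{Distributed Storage Schemes over General Ring Networks: The Tradeoff between Reconstruction and Single-Node Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the joint limits of data reconstruction and exact single-node repair on a ring of $n$ storage nodes. The nodes may have different capacities, and each reconstruction or repair may have its own budget on every link in either direction. For zero-error protocols with a fixed schedule, and with splitting of symbols allowed, we prove that the budgets can be met if and only if an explicit linear program in $n^2$ variables is feasible. The converse covers nonlinear codes and interactive protocols. Every integer solution gives an explicit linear code over any finite field with at least $3M$ elements, where $M$ is the number of data symbols. The theorem of Lu, Guang and Fu on unidirectional rings is extended in this way to all rings. For the bidirectional ring with equal nodes, which they left open, we obtain the whole tradeoff between reconstructing and repair bandwidths in closed form, again with splitting, and show that functional repair does not improve it.
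\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} storage nodes communicate over a sparse network, a symbol must be paid for on every link that it crosses. Regenerating codes \cite{Dimakis} were designed for direct links, and several later works adapt them to a topology. Gerami \textit{et al.} \cite{Gerami} minimized the repair cost in multi-hop networks by linear programming, and Gerami and Xiao \cite{GX} gave optimal exact repair of MDS codes in tandem networks. Patra and Barg \cite{PB1,PB2} studied repair and retrieval on graphs whose nodes process the data that they relay. These works require every set of nodes of a given size to determine the data. Storage codes on graphs \cite{Mazumdar,BEGWY} instead maximize the data size when each node is a function of its neighborhood, with no cost for retrieval. Pathegama and Cadambe \cite{PC} minimized the retrieval latency on trees and certain cycles, with no repair requirement.

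The closest work is that of Lu, Guang and Fu \cite{LGF,LGF2}. They stored $M$ symbols linearly on a unidirectional ring with $\alpha$ symbols per node. Their main theorem says that the least reconstructing bandwidth is $kM-k(k-1)\alpha/2$, where $k=\lceil M/\alpha\rceil$. They also showed that the schemes attaining this value have optimal repair bandwidth $M$, and they posed the bidirectional ring as an open problem. We know of no later solution. Their argument for reconstruction alone extends easily to two directions. The difficulty is to combine it with repair, since reconstruction is cheap when nearby nodes are independent, whereas repair is cheap when they are dependent.

We solve this joint problem link by link, for single failures and zero-error protocols with a fixed schedule. Theorem \ref{thm-main} characterizes, up to splitting of symbols, all node capacities and link budgets that one exact-repair scheme can meet, and it shows that linear schemes suffice. For linear schemes over a field with at least $3M$ elements, it gives a characterization without splitting as well. Theorem \ref{thm-bi} gives the tradeoff for the bidirectional ring with equal nodes in closed form. Theorem \ref{thm-uni} recovers the main theorem of \cite{LGF} for unequal nodes, and shows that on a unidirectional ring no scheme has average repair bandwidth below $M$.

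The method is to describe a scheme by weights on the arcs of the ring, and to build from these weights a linear code that is at least as good. Two ideas are borrowed. The weights are an entropy version of the correspondence between cyclic rank matrices and bounded affine permutations of Knutson, Lam and Speyer \cite{KLS}, which is closely related to the characteristic spans of Koetter and Vardy \cite{KV}. The encoder takes coordinates in a cyclic sequence of bases, as does the twist map of Marsh and Scott and of Muller and Speyer \cite{MS}.

Section \ref{sec-eg} exhibits the tradeoff on five nodes. Section \ref{sec-bounds} sets up the model and proves the theorems, using a code that is built in Section \ref{sec-cons}. Section \ref{sec-conc} lists the questions that remain.

\section{A Motivating Example}\label{sec-eg}

Take $n=5$, $\alpha=2$ and $M=5$, as in \cite{LGF}. With one direction of transmission, the optimal reconstructing bandwidth is $9$ and the corresponding repair bandwidth is $5$. The first figure includes the five symbols passed to the user.

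Now allow both directions, and let node $N_i$ store $x_i$ and $x_{i+1}$, with indices modulo $5$. A lost node is restored by one symbol from each neighbor. To reconstruct the data, a node fetches two symbols from distance $1$ and one from distance $2$. This scheme has repair bandwidth $2$ and reconstructing bandwidth $9$.

A $[10,5]$ MDS code lowers the reconstructing bandwidth to $8$, since any three symbols of the neighbors complete the data. However, adjacent nodes are then independent, and Lemma \ref{lem-cut} below forces a repair bandwidth of at least $4$.

The MDS code is not optimal. Theorem \ref{thm-bi} shows that a repair bandwidth $\Gamma$ is possible exactly when $\Gamma\ge2$, and that the least reconstructing bandwidth is then
\[
8+\tfrac13(7-2\Gamma)^+ ,
\]
where $y^+=\max\{y,0\}$. In particular, the value $8$ is compatible with $\Gamma=7/2$. Example \ref{eg-five} gives such a scheme, in which adjacent nodes share a quarter of a symbol.

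\section{Basic Model and Tight Bounds}\label{sec-bounds}

\subsection{Basic Model}

The ring has $n\ge3$ nodes $N_i$, indexed by integers modulo $n$. The link $\ell_i$ joins $N_i$ and $N_{i+1}$. The data size $M$ and the capacities $\alpha_i$ are positive integers. The data $X$ is uniform on $\Sigma^M$, where $\Sigma$ is a finite alphabet with $|\Sigma|\ge2$, and entropies are taken to base $|\Sigma|$. A \emph{storage scheme} gives $N_i$ a function $W_i\in\Sigma^{\alpha_i}$ of $X$, so that $W_1,\dots,W_n$ together determine $X$. We write $W[a,b]=(W_a,\dots,W_b)$, which is empty if $b<a$.

A \emph{protocol} is a fixed finite schedule of transmissions. Each transmission carries one symbol over one link, and this symbol may be any function of what the sender stores and has received. A scheme is \emph{linear} if $\Sigma$ is a field and all stored and transmitted symbols are linear in $X$.

A \emph{request} names a node $N_i$, one of two types, and a nonnegative integer budget for each of the $2n$ directed links. A scheme \emph{serves} it if some protocol within the budgets does the following for every value of $X$.
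\begin{itemize}
\item \emph{Reconstruction:} $N_i$ computes $X$.
\item \emph{Repair:} $N_i$ starts with empty storage and computes $W_i$.
\end{itemize}
Requests are served one at a time, and several may name the same node. For a request at $N_i$ and $0\le p,q\le n-2$, let $f_p$ be the budget of $N_{i-p-1}\to N_{i-p}$, and let $g_q$ be that of $N_{i+q+1}\to N_{i+q}$.

As in \cite{LGF}, the \emph{repair bandwidth} is the total number of transmissions in a repair. The \emph{reconstructing bandwidth} is the total number in a reconstruction, plus $M$ for the link from $N_i$ to its user. \emph{Splitting} by a positive integer $L$ multiplies $M$, the capacities and the budgets by $L$; bandwidths are then divided by $L$.

\begin{defn}
An \emph{arc} is a pair of integers $[a,b]$ with $1\le b-a\le n$, where $[a,b]$ and $[a+n,b+n]$ are identified. It has length $b-a$, starts at $N_a$, ends at $N_b$, and \emph{covers} $\ell_a,\dots,\ell_{b-1}$. An \emph{arc cover} gives weights $z[a,b]\ge0$ to the $n^2$ arcs so that every link is covered with total weight $M$:
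\begin{equation}\label{eq-cover}
\sum_{a\le j<b}z[a,b]=M\quad\text{for all }j .
\end{equation}
Here $z[a,b]=0$ if $[a,b]$ is not an arc.
\end{defn}

Subtracting \eqref{eq-cover} for $j=i-1$ from \eqref{eq-cover} for $j=i$ shows that the arcs starting at $N_i$ have the same total weight as those ending there. We call this weight $w_i$. Clearly $w_i\le M$.

\subsection{Bounds on Individual Links}

\begin{defn}
An arc cover is \emph{feasible} for a family of requests if $w_i\le\alpha_i$ for all $i$ and the following hold for all $p,q\ge0$ with $p+q\le n-2$. Each reconstruction request at $N_i$ satisfies
\begin{equation}\label{eq-rec}
f_p+g_q\ \ge\sum_{p'>p,\ q'>q}z[i-p',i+q'].
\end{equation}
Each repair request at $N_i$ satisfies $z[i,i+n]=0$ and
\begin{equation}\label{eq-rep}
f_p+g_q\ \ge\ w_i-\sum_{p'=0}^{p}\sum_{q'=0}^{q}z[i-p',i+q'].
\end{equation}
\end{defn}

All these conditions are linear in $z$. Our main result is that they are necessary and sufficient.

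\begin{thm}\label{thm-main}
Fix $M$, the capacities $\alpha_1,\dots,\alpha_n$, and a finite family of requests.

(i) If one storage scheme serves all the requests, then there is a feasible arc cover. If the scheme is linear, there is one with integer weights.

(ii) If there is a feasible arc cover with integer weights, then over every finite field with at least $3M$ elements there is a linear scheme that serves all the requests.

(iii) The requests can be served by one scheme after some splitting if and only if there is a feasible arc cover. In that case a linear scheme serves them after some splitting.
\end{thm}

The proof rests on three lemmas. The first is a cut-set bound in the manner of \cite{Dimakis,LGF}.

\begin{lemma}\label{lem-cut}
Let $p,q\ge0$ and $p+q\le n-2$. If a protocol within the budgets reconstructs $X$ at $N_i$, then
\[
f_p+g_q\ge H(X\mid W[i-p,i+q]).
\]
If $N_i$ starts empty and computes a value $W_i'$, then
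\[
f_p+g_q\ge H(A,W_i',B)-H(A)-H(B),
\]
where $A=W[i-p,i-1]$ and $B=W[i+1,i+q]$.
\end{lemma}

\begin{IEEEproof}
Let $Y$ list the symbols that enter the segment $N_{i-p},\dots,N_{i+q}$, so that $H(Y)\le f_p+g_q$. By induction along the schedule, everything computed in the segment is a function of $Y$ and the initial contents of the segment. In the first case, $X$ is thus a function of $(Y,W[i-p,i+q])$. In the second, $(A,W_i',B)$ is a function of $(Y,A,B)$.
\end{IEEEproof}

We regard an arc cover with integer weights as a multiset, and treat the copies of an arc as different arcs. An arc \emph{meets} $N_i$ if it covers $\ell_{i-1}$ or $\ell_i$. If $z[i,i+n]=0$, then exactly $M+w_i$ arcs meet $N_i$, and each has a unique form $[i-p,i+q]$ with $0\le p,q\le n-1$. The \emph{left path} of $[i-p,i+q]$ is $N_{i-p}\to\cdots\to N_i$, and its \emph{right path} is $N_{i+q}\to\cdots\to N_i$. To \emph{use} a path is to send one symbol over each of its links.

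\begin{lemma}\label{lem-code}
For every arc cover with integer weights and every finite field with at least $3M$ elements, there is a linear scheme in which each $N_i$ stores $w_i$ symbols and has the following properties.

(a) For each arc $[i-p,i+q]$ with $p,q\ge1$, choose either of its two paths. Then $N_i$ can compute $X$ by using the chosen paths.

(b) Suppose that $z[i,i+n]=0$, and choose any $w_i$ arcs that meet $N_i$. Then $N_i$ can be repaired by using both paths of each chosen arc.
\end{lemma}

This lemma is proved in Section \ref{sec-cons}. The next one makes the choices in it fit the budgets.

\begin{lemma}\label{lem-select}
Let $P_0\supseteq\cdots\supseteq P_{n-1}=\emptyset$ and $Q_0\supseteq\cdots\supseteq Q_{n-1}=\emptyset$ be subsets of a finite set $E$. Let $w$, $f_p$ and $g_q$ be nonnegative integers with $f_{n-1}=g_{n-1}=0$. Call $S\subseteq E$ a \emph{left set} if $|S\cap P_p|\le f_p$ for all $p$, and a \emph{right set} if $|S\cap Q_q|\le g_q$ for all $q$.

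(a) If $f_p+g_q\ge|P_p\cap Q_q|$ for all $p,q$, then $E$ is the disjoint union of a left set and a right set.

(b) If $f_p+g_q\ge w-|E\setminus(P_p\cup Q_q)|$ for all $p,q$, then some set of size $w$ is both a left set and a right set.
\end{lemma}

\begin{IEEEproof}
Let $B$ be a maximal left subset of a set $S$, and let $p$ be the least index with $|B\cap P_p|=f_p$. It exists because $n-1$ is such an index. An element of $S\setminus P_p$ can belong to $P_{p'}$ only for $p'<p$, where $B$ has slack, so it lies in $B$. Hence $|B|=f_p+|S\setminus P_p|$, and no left subset of $S$ is larger. The left sets are therefore the independent sets of a matroid with rank function
\[
r_1(S)=\min_p\,(f_p+|S\setminus P_p|).
\]
Likewise, the right sets give $r_2(S)=\min_q(g_q+|S\setminus Q_q|)$.

By the matroid partition theorem \cite{EF}, $E$ can be partitioned into an independent set of each matroid if $r_1(S)+r_2(S)\ge|S|$ for all $S$. This holds in (a), since $S$ is covered by $S\setminus P_p$, $S\setminus Q_q$ and $P_p\cap Q_q$.

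By the matroid intersection theorem \cite{Edmonds}, the largest common independent set has size $\min_S\,(r_1(S)+r_2(E\setminus S))$. This is at least $w$ in (b), since $E\setminus(P_p\cup Q_q)$ is covered by $S\setminus P_p$ and $(E\setminus S)\setminus Q_q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-main}]
(i) For integers $a<b$, put
\[
z[a,b]=I(W_a;W_b\mid W[a+1,b-1]).
\]
These numbers are nonnegative and invariant under a shift by $n$. They vanish when $b-a>n$, because $W_a=W_{a+n}$ then occurs in the condition. For a linear scheme they are integers, since entropies are ranks.

Let $c\le b$. The list $W[c-n,c-1]$ contains $W_b$, so the chain rule gives
\begin{equation}\label{eq-chain}
\sum_{a<c}z[a,b]=H(W_b\mid W[c,b-1]).
\end{equation}
For $c\le d+1$, summing \eqref{eq-chain} over $b>d$ gives
\begin{equation}\label{eq-outer}
\sum_{a<c,\ b>d}z[a,b]=H(X\mid W[c,d]).
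\end{equation}
The case $c=d+1$ of \eqref{eq-outer} is \eqref{eq-cover}, so $z$ is an arc cover. The case $c=b$ of \eqref{eq-chain} gives $w_b=H(W_b)\le\alpha_b$. Condition \eqref{eq-rec} follows from \eqref{eq-outer} and Lemma \ref{lem-cut}.

The left side of \eqref{eq-chain} equals $w_b-\sum_{c\le a<b}z[a,b]$. Summing over $c\le b\le d$, we get
\[
H(W[c,d])=\sum_{b=c}^{d}w_b-\sum_{c\le a<b\le d}z[a,b].
\]
Apply this to the three entropies in the second bound of Lemma \ref{lem-cut}, with $W_i'=W_i$. All terms cancel except $w_i$ and the terms $-z[a,b]$ with $i-p\le a\le i\le b\le i+q$. This is \eqref{eq-rep}. Finally, if $N_i$ can be repaired, then $z[i,i+n]=H(W_i\mid W[i+1,i+n-1])=0$.

(ii) We show that the scheme of Lemma \ref{lem-code}, padded with zeros where $w_i<\alpha_i$, serves any given request at $N_i$. For a reconstruction, let $E$ consist of the arcs in Lemma \ref{lem-code}(a). For a repair, let $E$ consist of the arcs that meet $N_i$. Write each $e\in E$ as $[i-p_e,i+q_e]$, and set
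\[
P_p=\{e:p_e>p\},\qquad Q_q=\{e:q_e>q\}.
\]
Put $f_{n-1}=g_{n-1}=0$. The left path of $e$ contains the link with budget $f_p$ exactly when $e\in P_p$. So the left paths of a left set and the right paths of a right set can all be used within the budgets. By Lemma \ref{lem-code}, it remains to check the hypothesis of Lemma \ref{lem-select}(a) for a reconstruction, and that of Lemma \ref{lem-select}(b), with $w=w_i$, for a repair.

For $p+q\le n-2$, these hypotheses are \eqref{eq-rec} and \eqref{eq-rep}. Let $p+q\ge n-1$. Then $P_p\cap Q_q=\emptyset$, since no arc is longer than $n$. This settles reconstruction. For repair, choose $0\le p_1\le p$ and $0\le q_1\le q$ with $p_1+q_1=n-1$. Every arc of $P_p$ covers $\ell_{i-p_1-1}$, and every arc of $Q_q$ covers $\ell_{i+q_1}$. These are the same link, so $|P_p\cup Q_q|\le M$. As $|E|=M+w_i$, the hypothesis holds.

(iii) If the requests are served after splitting by $L$, apply (i) and divide the weights by $L$. Conversely, the feasible covers form a rational polyhedron. If it is nonempty, it has a rational point. Split by a common denominator of that point and apply (ii).
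\end{IEEEproof}

\subsection{Bounds on Total Bandwidths}

We turn to the bidirectional ring with $\alpha_i=\alpha$, and limit only the total bandwidths. For $\Gamma\ge0$, define
\begin{equation}\label{eq-mu}
s=\Big\lfloor\frac{\Gamma}{\alpha}\Big\rfloor,\qquad
\mu=\frac{\Gamma+s(s+1)\alpha}{(s+1)(s+2)},
\end{equation}
and, for integers $t\ge0$,
\[
\varphi_t=\min\{t\alpha,\ (t+1)\mu\}.
\]

The converse below also allows \emph{functional repair} \cite{Dimakis}, in which the new content of a node may differ from the old. Each finite sequence of failures then leads to a \emph{state}, which must again be a storage scheme. The protocols may depend on the state, and the limits on bandwidth apply in every state. Exact repair is the case of a single state.

\begin{thm}\label{thm-bi}
Consider a bidirectional ring with parameters $(n,\alpha,M)$, with splitting allowed, and let $\Gamma\ge0$ be rational. A scheme with repair bandwidth at most $\Gamma$ at every node exists if and only if $M\le\varphi_{n-1}$. The least reconstructing bandwidth that such a scheme can guarantee to every user is
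\[
R^*(\Gamma)=M+\sum_{t=1,3,5,\dots}(M-\varphi_t)^+ .
\]
It is attained by a linear exact-repair scheme after splitting by any $L$ with $L\mu\in\mathbb Z$. Both converse statements remain true for functional repair, and for bandwidths averaged over the nodes.
\end{thm}

\begin{IEEEproof}
By \eqref{eq-mu}, $\frac{s}{s+1}\alpha\le\mu<\frac{s+1}{s+2}\alpha$. Hence $\varphi_t=t\alpha$ for $t\le s$, and $\varphi_t=(t+1)\mu$ for $t>s$. Summing the two progressions gives
\begin{equation}\label{eq-phi}
t\varphi_t-2\sum_{m<t}\varphi_m=
\begin{cases}t\alpha\le\Gamma,&t\le s,\\ \Gamma,&t>s.\end{cases}
\end{equation}

\emph{Converse.} The claims are invariant under scaling, so we may take $L=1$. Suppose that in every state the average repair and reconstructing bandwidths are at most $\Gamma$ and $R$. For a fixed state and $0\le t\le n-1$, let $\bar h_t$ be the average entropy of the $n$ windows of $t$ adjacent nodes. Let the successive failed nodes be independent and uniform, and let $h_t(T)$ be the expectation of $\bar h_t$ after $T$ failures.

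Fix a state and $t\ge1$. For each of the $n^2$ pairs of a window of size $t$ and a node $N_i$, take the entropy of the window after the repair of $N_i$, and add these entropies. The pairs with $N_i$ outside the window contribute $n(n-t)\bar h_t$. In the other pairs, the window is $N_{i-p},\dots,N_{i+q}$ with $p+q=t-1$. Apply Lemma \ref{lem-cut} to them, with the actual traffic as budgets. For fixed $i$, each directed link occurs at most once, so these pairs contribute at most $n\Gamma+2n\sum_{m<t}\bar h_m$. Taking expectations, we obtain
\[
n\,h_t(T+1)\le(n-t)h_t(T)+\Gamma+2\sum_{m<t}h_m(T).
\]
The numbers $h_t=\limsup_{T}h_t(T)$ therefore satisfy
\[
t\,h_t\le\Gamma+2\sum_{m<t}h_m .
\]
Also $h_t\le t\alpha$. Induction with \eqref{eq-phi} now gives $h_t\le\varphi_t$ for all $t\le n-1$.

Any $n-1$ nodes determine the state after the repair of the remaining node, and hence determine $X$. Thus $M=h_{n-1}\le\varphi_{n-1}$. Next, sum the first bound of Lemma \ref{lem-cut} over the cuts with $p=q$, and average over nodes and states. This gives
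\[
R\ge M+\sum_{t\text{ odd},\ t\le n-1}(M-h_t(T)).
\]
Let $T\to\infty$ and use $h_t\le\min\{M,\varphi_t\}$. Since $\varphi_t\ge M$ for $t\ge n$, we get $R\ge R^*(\Gamma)$.

\emph{Achievability.} Let $M\le\varphi_{n-1}$, and put $\eta_t=\min\{M,\varphi_t\}$. After splitting, we may assume that $\mu$, and hence every $\eta_t$, is an integer. The sequence $\eta_t$ is concave, with $\eta_0=0$ and $\eta_t=M$ for $t\ge n-1$. Give every arc of length $t$ the weight
\[
z_t=2\eta_t-\eta_{t-1}-\eta_{t+1}\ge0,
\]
which vanishes for $t\ge n$. For $m\ge0$, telescoping gives
\begin{equation}\label{eq-tail}
\sum_{t>m}z_t=\eta_{m+1}-\eta_m,\quad
\sum_{t}(t-m)^+z_t=M-\eta_m .
\end{equation}
Each link is covered by $t$ different arcs of length $t$. So the case $m=0$ shows that we have an arc cover with $w_i=\eta_1\le\alpha$. Take the scheme of Lemma \ref{lem-code}.

For reconstruction, choose the shorter path of each arc. The number of transmissions on the ring is
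\[
\sum_{p,q\ge1}z_{p+q}\min\{p,q\}=\sum_{r\ge0}\sum_t(t-2r-1)^+z_t ,
\]
which equals $R^*(\Gamma)-M$ by \eqref{eq-tail}.

For repair, choose the $\eta_1$ shortest arcs that meet $N_i$. The bandwidth is the sum of their lengths. Exactly $(j+1)z_j$ arcs of length $j$ meet $N_i$. Hence the number of chosen arcs of length at least $m$ is $D_m^+$, where
\[
D_m=\eta_1-\sum_{j=1}^{m-1}(j+1)z_j=m\eta_m-(m+1)\eta_{m-1}.
\]
The second equality follows by induction on $m$. Let $t$ be the greatest chosen length. Then $D_t>0$, so $\eta_{t-1}<\eta_t\le M$, and therefore $\eta_m=\varphi_m$ for all $m<t$. The bandwidth is
\[
\sum_{m=1}^{t}D_m=t\eta_t-2\sum_{m<t}\eta_m
\le t\varphi_t-2\sum_{m<t}\varphi_m ,
\]
which is at most $\Gamma$ by \eqref{eq-phi}.
\end{IEEEproof}

One end of this tradeoff answers the question of \cite{LGF} about schemes with optimal reconstruction.

\begin{cor}\label{cor-end}
Let $M>\alpha$, let $K$ be the least odd integer with $K\alpha\ge M$, and let $n>K$. The least reconstructing bandwidth on the bidirectional ring is
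\[
R_0=\frac{K+1}{2}M-\frac{(K-1)^2}{4}\alpha .
\]
With splitting allowed, the least repair bandwidth that a scheme attaining $R_0$ for all users can guarantee to all nodes is the largest of
\begin{gather*}
(K-2)\alpha,\qquad KM-K(K-1)\alpha,\\
\frac{K(K-1)}{K+1}M-(K-1)(K-2)\alpha .
\end{gather*}
\end{cor}

\begin{IEEEproof}
We have $R_0=M+\sum_{t\text{ odd}}(M-t\alpha)^+$, which is a lower bound by Lemma \ref{lem-cut}. The equality $R^*(\Gamma)=R_0$ holds exactly when $(t+1)\mu\ge\min\{M,t\alpha\}$ for all odd $t$, that is, when
\[
\mu\ge\mu_0=\max\Big\{\frac{K-2}{K-1}\alpha,\ \frac{M}{K+1}\Big\}.
\]
Since $n>K$, this also ensures $M\le\varphi_{n-1}$. By \eqref{eq-mu}, $\Gamma$ is an increasing convex function of $\mu$, equal to $t(t+1)\mu-t(t-1)\alpha$ on $[\frac{t-1}{t}\alpha,\frac{t}{t+1}\alpha]$. The point $\mu_0$ lies in the piece $t=K-1$ or $t=K$, and evaluation there gives the stated maximum.
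\end{IEEEproof}

Optimal reconstruction thus forces a repair bandwidth of at least $M-2\alpha$. A small concession removes this dependence on $M$. Take $\Gamma=s\alpha$ for an integer $s\ge1$, and let $n$ be large enough that $M\le\varphi_{n-1}$. Since $\varphi_t\ge t\mu$,
\[
R^*(s\alpha)-M\le\max_{r\ge0}\,(rM-r^2\mu)\le\Big(1+\frac1s\Big)\frac{M^2}{4\alpha},
\]
whereas $R_0-M\ge M^2/(4\alpha)-\alpha/4$. The next theorem shows that a unidirectional ring offers no such saving.

\begin{thm}\label{thm-uni}
Allow only transmissions $N_{j+1}\to N_j$, and let $M\le C=\alpha_1+\dots+\alpha_n$. In every scheme, the reconstructing bandwidth at $N_i$ is at least
\begin{equation}\label{eq-uni}
M+\sum_{q=0}^{n-2}(M-\alpha_i-\dots-\alpha_{i+q})^+ .
\end{equation}
In every scheme that repairs all nodes exactly, the average repair bandwidth is at least $M$. One linear scheme attains \eqref{eq-uni} for all $i$. If $M\le C-\max_j\alpha_j$, the same scheme attains the repair bound.
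\end{thm}

\begin{IEEEproof}
Use Lemma \ref{lem-cut} with $p=0$ and $f_0=0$, and sum over $q$. The first bound gives \eqref{eq-uni}. By the second, the repair bandwidth of $N_i$ is at least
\[
\sum_{q=0}^{n-2}\big(H(W[i,i+q])-H(W[i+1,i+q])\big).
\]
The sum over $i$ telescopes to $\sum_iH(W[i,i+n-2])=nM$.

For achievability, number the storage cells consecutively around the ring by all integers. Let $\nu(u)$ be the index of the node of cell $u$, so that $\nu(u+C)=\nu(u)+n$. Take the arcs $[\nu(u),\nu(u+M)]$ for $1\le u\le C$, and discard those of length zero. Each link is covered by the arcs of the $M$ cells before it, and $w_i\le\alpha_i$. In Lemma \ref{lem-code}(a), choose only right paths. The traffic on $N_{i+q+1}\to N_{i+q}$ is the number of $u$ with $\nu(u)<i$ and $\nu(u+M)>i+q$, which is the $q$th summand of \eqref{eq-uni}.

If $M\le C-\max_j\alpha_j$, then $\nu(u+M)<\nu(u+C)$, so no arc has length $n$. Repair each node by the arcs that start there. The $n$ bandwidths add up to the total length of all arcs, which is $nM$.
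\end{IEEEproof}

For equal capacities, \eqref{eq-uni} is the value $kM-k(k-1)\alpha/2$ of \cite[Theorem 1]{LGF}. The repair bound in \cite{LGF} concerns only linear schemes that attain this value.

\section{Construction of Optimal Schemes}\label{sec-cons}

It remains to build the code of Lemma \ref{lem-code}. Fix an arc cover with integer weights and a finite field $\mathbb F$ with $|\mathbb F|\ge3M$.

First we give each arc $e$ a label $\theta_e\in\mathbb F$, so that arcs meeting a common node have different labels. The usual method for coloring circular arcs \cite{Tucker} does this. Reserve $M$ labels for the arcs that cover $\ell_0$. The other arcs have the form $[a,b]$ with $1\le a<b\le n$, and we label them greedily in increasing order of $a$. Any earlier one that shares a node with $[a,b]$ meets $N_a$, and there are fewer than $M+w_a\le2M$ of these. So $2M$ further labels suffice.

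Put $v_e=(1,\theta_e,\dots,\theta_e^{M-1})$. Any $M$ arcs that meet a common node then give a basis of $\mathbb F^M$. In particular, so do the arcs that cover one link.

\begin{defn}
For each link $\ell_j$, expand the data as
\[
X=\sum_{e\text{ covers }\ell_j}\sigma_j(e)\,v_e ,
\]
and set $\sigma_j(e)=0$ for all other arcs. In the \emph{arc code}, $N_i$ stores the $w_i$ symbols $\sigma_{i-1}(e)$, where $e$ runs over the arcs that end at $N_i$.
\end{defn}

\begin{IEEEproof}[Proof of Lemma \ref{lem-code}]
Let $\delta_i(e)=\sigma_i(e)-\sigma_{i-1}(e)$. This vanishes unless $e$ meets $N_i$, and subtracting two expansions of $X$ gives
\begin{equation}\label{eq-local}
\sum_{e\text{ meets }N_i}\delta_i(e)\,v_e=0 .
\end{equation}
Any $M$ of the coefficients in \eqref{eq-local} are therefore linear functions of the others.

We claim that $N_i$ can compute $\delta_i$ from its content. If $e$ meets $N_i$ but does not cover $\ell_i$, then $e$ ends at $N_i$, and $\delta_i(e)=-\sigma_{i-1}(e)$ is known. The remaining $M$ coefficients follow from \eqref{eq-local}.

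Now let $e=[a,b]$. The node $N_b$ stores $\sigma_{b-1}(e)$. The node $N_a$ can compute $\sigma_a(e)=\sigma_{a-1}(e)+\delta_a(e)$, because $\sigma_{a-1}(e)$ is zero if $b-a<n$ and is stored at $N_a$ if $b-a=n$. Any node $N_j$ that holds its content can convert $\sigma_{j-1}(e)$ into $\sigma_j(e)$, or the reverse, by means of $\delta_j(e)$. Hence, for $e=[i-p,i+q]$ with $0\le p,q\le n-1$:
\begin{itemize}
\item if $p\ge1$, using the left path delivers $\sigma_{i-1}(e)$ to $N_i$;
\item if $q\ge1$, using the right path delivers $\sigma_i(e)$ to $N_i$.
\end{itemize}
Neither delivery involves the content of $N_i$.

(a) An arc $e$ that covers $\ell_{i-1}$ either ends at $N_i$ or has the form $[i-p,i+q]$ with $p,q\ge1$. In the first case $N_i$ stores $\sigma_{i-1}(e)$. In the second it receives $\sigma_{i-1}(e)$ or $\sigma_i(e)$, and it knows their difference. Thus it has all the coefficients of the expansion of $X$ at $\ell_{i-1}$.

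(b) Let $e=[i-p,i+q]$ be a chosen arc. Since $z[i,i+n]=0$, we have $\sigma_{i-1}(e)=0$ if $p=0$, and $\sigma_i(e)=0$ if $q=0$. In every case the new node learns both values, and hence $\delta_i(e)$. It now knows $w_i$ of the $M+w_i$ coefficients in \eqref{eq-local}, so it can compute them all. An arc $e$ ending at $N_i$ does not cover $\ell_i$, so the lost symbol $\sigma_{i-1}(e)$ equals $-\delta_i(e)$.
\end{IEEEproof}

\begin{eg}\label{eg-five}
Let $(n,\alpha,M)=(5,2,5)$ and $\Gamma=7/2$, so that $\mu=5/4$. Split by $4$ and work over $\mathbb F_{64}$. There are now $20$ data symbols and $8$ symbols per node. We have $(\eta_1,\eta_2,\eta_3,\eta_4)=(8,15,20,20)$ and $(z_1,z_2,z_3)=(1,2,5)$.

A node is met by two arcs of length $1$ and six of length $2$. These eight arcs repair it with $14$ transmissions. The node lies strictly inside two arcs of length $2$ and ten of length $3$, each of which has an end at a neighbor. So reconstruction takes $20+12=32$ transmissions. Division by $4$ gives the bandwidths $7/2$ and $8$ of Section \ref{sec-eg}.
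\end{eg}

We finish by comparing field sizes. For unidirectional rings with equal nodes, the ED construction of \cite{LGF} is binary, and in this respect it is better than the arc code. For general requests, however, a binary alphabet is not enough without splitting. Take $(n,\alpha,M)=(4,1,2)$. Ask that each $N_i$ reconstruct $X$ with one symbol from $N_{i+1}$, and be repaired with one symbol from each neighbor, all other budgets being zero. The arc code of the four arcs of length $2$ does this. In any solution, every two nodes determine $X$. A binary solution would thus give four different partitions of a four-element set into two pairs, and only three exist.

The field needed by the arc code does not grow with $n$. If further splitting is acceptable, we may choose $\mathbb F$ of characteristic $2$ and write each symbol in bits. This gives a binary linear scheme with the same bandwidths.

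\section{Conclusion}\label{sec-conc}

Up to splitting, arc covers describe exactly which reconstruction and exact single-node repair requests a storage scheme on a ring can serve. They lead to a closed-form tradeoff for the bidirectional ring with equal nodes, and this tradeoff also holds for functional repair. We have not treated simultaneous failures, or functional repair under individual link budgets. Without splitting, Theorem \ref{thm-main} reduces the linear problem over fields with at least $3M$ elements to an integer program. A closed form for its optimum, and the smallest field that always suffices, remain to be found.

\end{document}
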